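\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{remark}
\newtheorem{Rk}[Th]{Remark}
\def\esp{\mathbb E}
\def\prob{\mathbb P}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\tr{\operatorname{tr}}
\def\spec{\operatorname{sp}}
\def\eps{\varepsilon}
\def\bA{\mathbf A}
\def\be{\mathbf e}
\def\bH{\mathbf H}
\def\fA{\mathfrak A}
\def\fB{\mathfrak B}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\loc{\mathrm{loc}}
\def\MN{\mathrm M_N(\C)}
\def\DN{\mathrm D_N(\C)}

\title{Locating the outliers of bounded permutation invariant\\ random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

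\begin{document}
\maketitle

\begin{abstract}
We consider self-adjoint polynomials in independent permutation invariant random matrices with uniformly bounded operator norms, deformed by finitely many spikes. The matrices may be sparse or dense, and their diagonals are arbitrary. Freeness with amalgamation over the diagonal describes the bulk of the spectrum, and we call outlier an eigenvalue at a fixed positive distance from the spectrum of the free model. We prove that, with high probability, every outlier eigenvector is close to a \emph{local vector}, obtained from the constant vector by a bounded number of sums, matrix products and extractions of diagonals. If the inner products of local vectors have deterministic limits, and the spectrum of the free model stays near a fixed compact set, then the eigenvalues off this set converge with their multiplicities to those of an explicit deterministic operator. Without spikes, matrices invariant under signed permutations have no outlier. As an application, we find the whole limiting spectrum of a union of random perfect matchings with bounded i.i.d.\ weights, potential and rank one signal. The proof combines an entropy inequality with a container argument.
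\end{abstract}

\noindent\emph{Keywords:} Outliers, Permutation invariance, Freeness over the diagonal, Traffic distribution, Strong convergence, Sparse variance profile, Entropy.

\tableofcontents

\section{Introduction}

This section sets out the problem of finding the eigenvalues that detach from the spectrum of a permutation invariant model. We then state our results and give the plan of the paper.

\subsection{Aim of the article}

\subsubsection{Deformed permutation invariant models}

Bigot and Male \cite{BM} study the sum of a GUE matrix with a variance profile, a deterministic matrix and a matrix of small rank. They approximate the resolvent by means of a subordination function with diagonal values, and they locate the outliers as the zeros of a determinant built from this function. They present their model as an instance of a general principle: independent permutation invariant matrices are asymptotically free over the diagonal \cite{ACDGM}. This principle reaches far beyond the Dyson equation. For instance, it applies to variance profiles supported on a few permutations, which appear in the experiments of \cite{BM}. However, it only describes the global distribution of the eigenvalues. Our aim is to find the outliers at the same level of generality.

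We fix $L\geq 2$ and consider $\bA=(\bA_1,\ldots,\bA_L)$, where each $\bA_\ell=(A_{\ell,j})_j$ is a family of complex $N\times N$ matrices indexed by a fixed finite set. Our standing hypothesis is the following.
\begin{itemize}
\item[\textbf{(H)}] The families $\bA_\ell$ are independent and $\|A_{\ell,j}\|\leq 1$ for all $\ell,j$. Each family, with at most one exception, has a law invariant under conjugation by permutation matrices.
\end{itemize}
The basic example is $\bA_\ell=P_\ell\bA^0_\ell P_\ell^*$, where the $\bA_\ell^0$ are arbitrary deterministic families of contractions and the $P_\ell$ are independent uniform permutation matrices. Any other uniform bound on the norms reduces to (H) by scaling.

\subsubsection{The free model and the local vectors}

Let $\Delta:\MN\to\DN$ be the projection onto diagonal matrices. We use polynomials whose coefficients are diagonal matrices computed from $\bA$. Given a $*$-algebra $\fB$ of maps $\bA\mapsto D(\bA)\in \DN$, defined for all $N$ and all families of contractions, let $\fA$ be the $*$-algebra of noncommutative polynomials in letters $x_{\ell,j},x_{\ell,j}^*$ with coefficients in $\fB$. Let $\fA_\ell\subset\fA$ consist of the polynomials that only use the letters of the family $\ell$. We take for $\fB$ the smallest unital $*$-algebra such that
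\[
\bA\mapsto\Delta\big(a(\bA)\big)\ \text{ belongs to $\fB$, for all $\ell$ and all } a\in\fA_\ell .
\]
A typical element of $\fB$ is $\Delta\big(A_{1,1}\Delta(A_{2,1}^2)A_{1,2}^*\big)$. The algebras $\fB$ and $\fA$ have countable dimension and do not depend on $N$. For each $q\in\fA$, the norm of $q(\bA)$ is bounded uniformly in $N$ and $\bA$.

Let $\mathcal M_N$ be the reduced free product of $L$ copies of $(\MN,\Delta)$ with amalgamation over $\DN$. The \emph{free model} $q^\square\in\mathcal M_N$ of $q\in\fA$ is obtained by placing $\bA_\ell$ in the $\ell$-th copy and keeping the diagonal coefficients. It depends on the realization of $\bA$. For a sum of two matrices, its distribution is the one given by the subordination equations over the diagonal.

Finally, let $\be=N^{-1/2}(1,\ldots,1)$. We call \emph{local vectors} the vectors $q(\bA)\be$ with $q\in\fA$. When the matrices are supported on graphs of bounded degree, the $i$-th entry of such a vector is a function of a ball around the vertex $i$.

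\subsubsection{Outliers location}

Fix a self-adjoint $h\in\fA$, elements $p_1,\ldots,p_r\in\fA$ and real numbers $\theta_1,\ldots,\theta_r$. We study
\begin{equation}\label{eq:model}
H_N=h(\bA)+Z_N,\qquad Z_N=\sum_{j=1}^r\theta_ju_ju_j^*,\qquad u_j=p_j(\bA)\be .
\end{equation}
This allows spikes in arbitrary deterministic directions: a unit vector $u$ equals $(u\be^*)\be$, and $u\be^*$ can be put in the family that need not be invariant. For $\eps>0$, the \emph{outlier space} $\mathcal O_N(\eps)$ is the span of the eigenvectors of $H_N$ whose eigenvalues are at distance at least $\eps$ from the spectrum $\spec(h^\square)$.

This space can be nonzero even if $Z_N=0$, as the top eigenvalue of a random regular graph shows. In that example the eigenvector is known beforehand. Once the entries are inhomogeneous, there is in general no visible invariant subspace. We ask what the outlier eigenvectors are, and where the outliers lie.

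\subsection{Main statements}

Our main theorem answers the first question. It requires no convergence, sparsity or delocalization assumption.

\begin{Th}\label{th:main}
Fix the data $h,p_j,\theta_j$ of \eqref{eq:model} and $\eps>0$. There exist a finite set $Q\subset\fA$ and an integer $N_0$ such that the following holds for all $N\geq N_0$ and all $\bA$ satisfying \emph{(H)}. With probability at least $1-\eps$, every unit vector $v\in\mathcal O_N(\eps)$ satisfies
\[
\min_{q\in Q}\|v-q(\bA)\be\|\leq\eps .
\]
\end{Th}

For $\eps\leq 1/2$, two orthonormal vectors cannot be approximated by the same $q$. So $\dim\mathcal O_N(\eps)\leq|Q|$ on this event.

\paragraph{Location of the outliers.}
We now let $N\to\infty$ and assume that there is a deterministic linear form $\Psi$ such that
\begin{equation}\label{eq:Psi}
\langle\be,q(\bA)\be\rangle\longrightarrow\Psi(q)\quad\text{in probability, for every }q\in\fA .
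\end{equation}
The left-hand side is a linear combination of normalized sums over connected test graphs. Hence \eqref{eq:Psi} follows from Male's theorem of asymptotic traffic independence \cite{Mal} whenever each family converges in traffic distribution and has the factorization property. That theorem also computes $\Psi$ from the separate limits. The factorization property is automatic for a convergent deterministic family conjugated by a uniform permutation.

Let $\cH_\Psi$ be the Hilbert space obtained from $\fA$ with the inner product $\langle p,q\rangle=\Psi(p^*q)$. Left multiplication by $q$ defines a bounded operator $\pi(q)$ on it. We set
\[
\bH=\pi(h)+\sum_{j=1}^r\theta_j\langle p_j,\,\cdot\,\rangle\, p_j .
\]

\begin{Th}\label{th:limit}
Assume \emph{(H)} and \eqref{eq:Psi}. Let $\Sigma\subset\R$ be a compact set such that $\prob\big(\spec(h^\square)\subset\Sigma+(-\eps,\eps)\big)\to1$ for every $\eps>0$. Then the spectrum of $\bH$ outside $\Sigma$ consists of isolated eigenvalues of finite multiplicity.

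Let $I$ be a compact interval, disjoint from $\Sigma$, whose endpoints are not eigenvalues of $\bH$. With probability tending to one, $H_N$ and $\bH$ have the same number of eigenvalues in $I$, counted with multiplicity. Moreover, for all $p,q\in\fA$,
\[
\big\langle p(\bA)\be,\mathbf 1_I(H_N)\,q(\bA)\be\big\rangle\longrightarrow\langle p,\mathbf 1_I(\bH)q\rangle\quad\text{in probability.}
\]
\end{Th}

With $p=p_i$ and $q=p_j$, the last statement gives the overlaps between the outlier eigenvectors and the spikes. Outside $\Sigma\cup\spec(\pi(h))$, the limiting outliers are the solutions of
\begin{equation}\label{eq:det}
\det\Big(\delta_{ij}-\theta_j\big\langle p_i,(\lambda-\pi(h))^{-1}p_j\big\rangle\Big)_{i,j\leq r}=0 .
\end{equation}
This is the counterpart, for permutation invariant models, of the determinant equation of \cite{BM}.

\paragraph{The case of sign invariant matrices.}
Under one more symmetry, freeness over the diagonal holds in the strong sense.

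\begin{Cor}\label{cor:sign}
Assume \emph{(H)}, and that each family, with at most one exception, has a law invariant under conjugation by signed permutation matrices. Then, for every self-adjoint $h\in\fA$ and every $\eps>0$,
\[
\prob\Big(\spec\big(h(\bA)\big)\subset\spec(h^\square)+(-\eps,\eps)\Big)\longrightarrow1 .
\]
\end{Cor}

\begin{Rk}
Conjugating each family by its own random diagonal sign matrix changes neither the diagonal coefficients nor the distribution of the free model. By Corollary \ref{cor:sign}, it removes all the outliers of $h(\bA)$. So the subordination functions alone cannot locate these outliers. Theorem \ref{th:limit} shows that $\Psi$ supplies the missing information.
\end{Rk}

\begin{Rk}
Our proofs use compactness and give no rate of convergence. They say nothing about the eigenvalues inside $\spec(h^\square)$, or at a vanishing distance from it.
\end{Rk}

\subsection{Organization of the paper}

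Section \ref{sec:lit} discusses earlier work and the origin of our tools. Section \ref{sec:app} treats a model with a sparse variance profile. Section \ref{sec:org} states the inequality on which everything rests. Its three ingredients occupy Sections \ref{sec:sub}, \ref{sec:deloc} and \ref{sec:loc}, and Section \ref{sec:end} completes the proofs.

\section{Related literature and methods}\label{sec:lit}

\subsection{Unitarily invariant and Gaussian models}

Strong asymptotic freeness was discovered for GUE matrices by Haagerup and Thorbj{\o}rnsen \cite{HT}. It was proved for Haar unitary and deterministic matrices by Collins and Male \cite{CM}. The outliers of spiked unitarily invariant models are then given by scalar subordination \cite{BBCF}. For Gaussian matrices with a general covariance, the whole spectrum is compared with that of a free model in \cite{BBvH,BCSvH}. Sharp sparsity conditions for the classical outlier transition are given in \cite{GHLZ}. For a variance profile, these results need the individual variances to be small, so they do not apply to profiles with boundedly many nonzero entries per row.

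\subsection{Permutation models}

Asymptotic freeness over the diagonal is due to Au, C\'ebron, Dahlqvist, Gabriel and Male \cite{ACDGM}, and its rate is studied by Imbert \cite{Imb}. The elements of $\fB$ are combinations of the cactus-type monomials of \cite{ACDGM}. The form $\Psi$ is known in traffic theory as the anti-trace.

On the side of extreme eigenvalues, Friedman's theorem \cite{Fri} was extended by Bordenave and Collins \cite{BC} to polynomials in random permutations and matchings with constant matrix coefficients. Another proof is given in \cite{CGTvH}. In these results the exceptional subspace is known in advance: it consists of the vectors that are constant on each fibre. When each family is a single uniform perfect matching, all local vectors are multiples of $\be$. Theorem \ref{th:main} then gives a new proof of the strong convergence of random matchings on $\be^\perp$.

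For sparse matrices with inhomogeneous weights, the top eigenvalue and the effect of a spike have been studied by the non-rigorous cavity and replica methods, see \cite{KTW,FAV}. We know of no earlier theorem that locates the outliers under (H).

\subsection{Entropy and containers}

We treat the small and the large entries of a vector separately, as in the argument of Kahn and Szemer\'edi \cite{FKS}. The point is that neither part loses a constant.

For the small entries we use the first moment count that underlies Bowen's $f$-invariant \cite{Bow}. Backhausz and Szegedy \cite{BS} applied such entropy inequalities, together with Gaussian perturbations, to the almost eigenvectors of random regular graphs. Austin \cite{Aus} used an annealed entropy to reprove strong convergence for Haar unitary matrices. These two works are the closest in spirit to Section \ref{sec:deloc}. Conditioning on local types is familiar for configuration models \cite{BCa}.

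For the large entries we use a greedy algorithm in the style of the container method of Kleitman and Winston \cite{KW}. We weaken the dependence of the coefficients on the permutations with the Laplace mechanism of differential privacy \cite{DMNS}. The passage from sums to polynomials is the linearization argument of \cite{Pis,HT}.

\section{Application to a sparse variance profile}\label{sec:app}

We consider a symmetric version, with bounded entries of arbitrary mean, of the profiles supported on a few permutations that are simulated in \cite{BM}. Let $d\geq3$, let $N$ be even, and let $M_1,\ldots,M_d$ be the matrices of independent uniform perfect matchings. Give the edges i.i.d.\ bounded real weights, and let $\Xi_\ell$ be the diagonal matrix whose $i$-th entry is the weight of the edge of $M_\ell$ at $i$. Independently, give the vertices i.i.d.\ bounded real pairs $(V_i,u_i)$. We set
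\begin{equation}\label{eq:sparse}
H_N=\sum_{\ell=1}^d\Xi_\ell M_\ell+\operatorname{diag}(V)+\frac\theta N\,uu^* .
\end{equation}

The $d$-regular tree is the Cayley graph of the group $\langle s_1,\ldots,s_d\mid s_\ell^2=1\rangle$. Let $\Omega$ be the probability space of i.i.d.\ weights on its edges and vertices, with the same laws as above. We write $\xi_\ell$, $V_o$ and $u_o$ for the weights at the root $o$, and $s_\ell\omega$ for the configuration $\omega$ seen from the $\ell$-th neighbor of the root. Let $h_\omega$ be the weighted adjacency operator of the tree plus the potential $V$. Its spectrum is almost surely a deterministic compact set $\Sigma$, which is the support of its mean spectral measure $\mu$ at the root. On $L^2(\Omega)$, define
\begin{equation}\label{eq:koop}
(\bH F)(\omega)=\sum_{\ell=1}^d\xi_\ell(\omega)F(s_\ell\omega)+V_o(\omega)F(\omega)+\theta\,u_o(\omega)\,\esp[u_oF].
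\end{equation}

\begin{Cor}\label{cor:sparse}
The spectrum of \eqref{eq:sparse} converges in probability, in Hausdorff distance, to $\Sigma\cup\spec(\bH)$. Outside $\Sigma$, the eigenvalues converge with their multiplicities and overlaps, in the sense of Theorem \ref{th:limit}.
\end{Cor}

\begin{proof}
Take the $d$ families $(M_\ell,\Xi_\ell)$ and the family $(\operatorname{diag}V,\operatorname{diag}u)$. For a diagonal matrix $D$, the matrix $M_\ell DM_\ell$ is diagonal and $\Delta(DM_\ell)=0$. Hence $\fB$ evaluates to the polynomials in finitely many weights, read from a vertex along given words in the matchings. The weighted graph converges locally, in probability, to the weighted tree, which gives \eqref{eq:Psi}. Polynomials are dense in $L^2(\Omega)$, so $\cH_\Psi=L^2(\Omega)$ and the operator of Theorem \ref{th:limit} is \eqref{eq:koop}.

The free model is obtained by tensoring $M_\ell$ with the image of $s_\ell$ in the regular representation. It is thus a direct sum of operators $h_\omega$ whose weights lie in the supports of the given laws. Every finite piece of such a configuration occurs, up to an arbitrarily small error, in almost every $\omega$. Transferring finitely supported approximate eigenvectors gives $\spec(h^\square)\subset\Sigma$, so Theorem \ref{th:limit} applies. Finally, the empirical spectral distribution of $H_N$ tends to $\mu$, so every point of $\Sigma$ is approached by eigenvalues.
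\end{proof}

\begin{Rk}
Suppose that the edge weights have a symmetric law and that $u_i$ is independent of $V_i$. By Corollary \ref{cor:sign}, applied to the matrices $\Xi_\ell M_\ell$ and $\operatorname{diag}V$, there is no outlier when $\theta=0$. A walk on the tree that is not closed crosses some edge an odd number of times, so the spectral measure of $\pi(h)$ at $u_o$ is $\esp[u_o^2]\,\mu$. Equation \eqref{eq:det} becomes
\[
\theta\,\esp[u_o^2]\int\frac{\mu(\mathrm dt)}{\lambda-t}=1 .
\]
This is the equation of \cite{BM}, with $\mu$ in place of the solution of the Dyson equation. When the weights have nonzero mean, as for count data, open walks contribute and one needs \eqref{eq:koop}.
\end{Rk}

\section{Organization of the proofs}\label{sec:org}

For $m\geq 1$, we view the elements of $\mathrm M_m(\C)\otimes\MN$ as $N\times N$ arrays of $m\times m$ blocks, and $\Delta$ keeps the diagonal blocks. A vector $v\in\C^m\otimes\C^N$ has entries $v_i\in\C^m$, with Euclidean norms $|v_i|$. We identify a diagonal matrix with a function on $[N]=\{1,\ldots,N\}$. Fix a linear basis $D_1,D_2,\ldots$ of $\fB$. We say that $v$ is \emph{$k$-centered} if
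\[
\Big|N^{-1/2}\sum_i D_j(i)\,v_i\Big|\leq 1/k\qquad\text{for all }j\leq k .
\]

\begin{Prop}[Master inequality]\label{prop:master}
Let $K=K_1+\cdots+K_L$, where $K_\ell\in\mathrm M_m(\fA_\ell)$ is self-adjoint, and let $\eps,\eta\in(0,1)$. There exists $k$ such that, for all $N\geq k$ and all $\bA$ satisfying \emph{(H)},
\[
\prob\Big(K^\square\geq\eps,\text{ and }\langle v,K(\bA)v\rangle<-\eps\text{ for some $k$-centered unit vector }v\Big)\leq\eta .
\]
\end{Prop}

In Section \ref{sec:sub}, subordination reduces this statement to
\begin{equation}\label{eq:goal}
\sum_{\ell=1}^L\langle w,C_\ell^{-1}w\rangle\geq(L-1)\|w\|^2-o(1),
\end{equation}
where $w$ is almost orthogonal to the vectors $D\be$ with $D\in\fB$, and $C_\ell$ is a positive matrix with $\Delta(C_\ell)=I$, built from the family $\ell$ and from $\fB$. For instance, for $L\geq3$ random matchings one finds $C_\ell=I+tM_\ell$ with $t<(L-1)^{-1/2}$. Then \eqref{eq:goal} says that $\sum_\ell M_\ell\leq t^{-1}+(L-1)t+o(1)$ on $\be^\perp$, which is Friedman's bound.

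Section \ref{sec:deloc} handles the entries of $w$ of order $N^{-1/2}$. A first moment count gives an entropy inequality valid for every random vector. It is asymptotically an equality for a certain Gaussian vector. We shift this vector by a small multiple of $w$, and the second order term of the inequality is \eqref{eq:goal}.

Section \ref{sec:loc} handles the large entries. For each $\ell$, such an entry either contributes its square to $\langle w,C_\ell^{-1}w\rangle$, or has a position that can be predicted from the entries that do. Since the permutations are random, an entry is on average predictable for at most one value of $\ell$. This gives the factor $L-1$ again.

\section{The subordination property}\label{sec:sub}

\subsection{Notation and preliminaries}

We write $\tr$ for normalized traces and $\|X\|_2=\tr(X^*X)^{1/2}$. Let $\cE:\mathcal M_N\to\DN$ be the canonical conditional expectation and $\tau=\tr\circ\,\cE$, which is a faithful trace. Let $\cE_\ell$ be the trace preserving conditional expectation onto the $\ell$-th copy of $\MN$. We keep the same notation after tensoring with $\mathrm M_m(\C)$.

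\begin{Lem}\label{lem:weak}
For each $q\in\fA$ there are $D\in\fB$ and $a_\ell\in\fA_\ell$ such that $\cE[q^\square]=D(\bA)$ and $\cE_\ell[q^\square]=a_\ell(\bA)$ for all $\bA$. Under \emph{(H)}, we have $\esp\|\Delta(q(\bA))-D(\bA)\|_2^2\to0$.
\end{Lem}

\begin{proof}
Write each factor $a\in\fA_\ell$ of a monomial as $\Delta(a)+(a-\Delta(a))$, and argue by induction on the number of factors. This expresses $q$ as some $D\in\fB$ plus a sum of products $b_1\cdots b_n$, where $b_i\in\fA_{\ell_i}$, $\Delta(b_i)=0$ and $\ell_i\neq\ell_{i+1}$. By freeness, $\cE$ vanishes on all these products, and so does $\cE_\ell$ unless $n=1$ and $\ell_1=\ell$. Finally, \cite[Theorem 2.2]{ACDGM} states that, under (H), such alternating centered products with cactus-type coefficients satisfy $\esp\|\Delta(b_1\cdots b_n(\bA))\|_2^2\to0$.
\end{proof}

Until the end of Section \ref{sec:loc} we work in the following setting. The dimension $N$ tends to infinity along some sequence, and $\bA_\ell=P_\ell\bA_\ell^0P_\ell^*$ with deterministic contractions $\bA^0_\ell$. Here $P_\ell^*v=v\circ\sigma_\ell$, and $\sigma=(\sigma_1,\ldots,\sigma_L)$ consists of independent uniform permutations. We fix $K$ and $\eps$ as in Proposition \ref{prop:master}, and let $\cG$ be the event $\{K^\square\geq\eps\}$. We often write $q$ for $q(\bA)$.

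A sequence of random vectors $w\in\C^m\otimes\C^N$, functions of $\sigma$, is called \emph{centered} if $\|w\|\leq1$, if $w=0$ outside $\cG$, and if $N^{-1/2}\sum_iD(i)w_i\to0$ in probability for every $D\in\fB$.

\subsection{Reduction to correlation matrices}

Let $\chi(x)=1/\max(x,\eps)$. On $\cG$ we define
\begin{gather*}
\Gamma=\cE[(K^\square)^{-1}],\qquad G_\ell=\cE_\ell[(K^\square)^{-1}],\\
C_\ell=\Gamma^{-1/2}G_\ell\,\Gamma^{-1/2},\qquad C=\Gamma^{-1/2}\chi\big(K(\bA)\big)\Gamma^{-1/2}.
\end{gather*}
Outside $\cG$ we set all these matrices equal to $I$. Their spectra lie in $[b^{-1},b]$, for a constant $b\geq1$ that depends only on $K$ and $\eps$. Moreover $\Delta(C_\ell)=I$.

\begin{Lem}\label{lem:sub}
\begin{enumerate}
\item[(i)] On $\cG$, we have $\Gamma^{1/2}K(\bA)\Gamma^{1/2}=\sum_\ell C_\ell^{-1}-(L-1)I$.
\item[(ii)] For every $\rho>0$ there is a self-adjoint $a_\ell\in\mathrm M_m(\fA_\ell)$ such that $\|C_\ell-a_\ell\|\leq\rho$ on $\cG$, for all $N$. In the same sense, $\Gamma^{-1/2}$ is approximated by elements of $\mathrm M_m(\fB)$.
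\item[(iii)] In probability,
\[
\|\Delta(C)-I\|_2\to0,\qquad\sum_\ell\tr(C_\ell^{-1}C)\to L,\qquad\tr\log C-\sum_\ell\tr\log C_\ell\to0 .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
(i) This is the subordination property \cite{Voi00}. We recall the argument, see also \cite{Leh}. Define $\Gamma(t)$ and $G_\ell(t)$ with $K^\square+t$ in place of $K^\square$. For $\operatorname{Re}t>-\eps$ they are analytic, and they are invertible because their real parts are positive definite. For large $t$, the additivity of the operator-valued $R$-transform \cite{Voi95} gives block diagonal matrices $\omega_\ell(t)=t+O(1)$ such that $\Delta[(K_\ell+\omega_\ell)^{-1}]=\Gamma(t)$ and
\begin{equation}\label{eq:omega}
\sum_\ell\omega_\ell(t)=t+(L-1)\Gamma(t)^{-1}.
\end{equation}
Write $(K_\ell+\omega_\ell)^{-1}=(1+T_\ell)\Gamma(t)$, so that $\Delta(T_\ell)=0$ and $T_\ell=O(1/t)$. In the free model, $K^\square+t=\Gamma(t)^{-1}\big(1-\sum_\ell T_\ell(1+T_\ell)^{-1}\big)$. Its inverse is
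\[
\Big(1+\sum_{n\geq1}\ \sum_{\ell_1\neq\ell_2\neq\cdots\neq\ell_n}T_{\ell_1}\cdots T_{\ell_n}\Big)\Gamma(t).
\]
Applying $\cE_\ell$ gives $G_\ell(t)=(K_\ell+\omega_\ell(t))^{-1}$. By analytic continuation, $\omega_\ell(t):=G_\ell(t)^{-1}-K_\ell$ is block diagonal and satisfies \eqref{eq:omega} for all $t\geq0$. The case $t=0$ is (i).

(ii) Approximate $x^{-1}$ and $x^{-1/2}$ by polynomials on a compact subinterval of $(0,\infty)$, and use Lemma \ref{lem:weak}.

(iii) We first show that, on $\cG$,
\begin{equation}\label{eq:bethe}
\tau\log(K^\square+t)=\sum_\ell\tr\log G_\ell(t)^{-1}-(L-1)\tr\log\Gamma(t)^{-1},\qquad t\geq0 .
\end{equation}
This is a Bethe formula; compare \cite{BBGSS}. Since $\omega_\ell'$ is block diagonal and $\Delta(G_\ell)=\Gamma$, the derivative of the right-hand side is $\tr\big[\Gamma\,\big(\sum_\ell\omega_\ell-(L-1)\Gamma^{-1}\big)'\big]=\tr\Gamma(t)$. This is also the derivative of the left-hand side. Both sides are $\log t+o(1)$ at infinity, which proves \eqref{eq:bethe}.

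By Lemma \ref{lem:weak} and polynomial approximation, $\|\Delta(f(K))-\cE[f(K^\square)]\|_2\to0$ in probability for every continuous $f$. Taking $f=\chi$ gives the first limit. On $\cG$, (i) gives $\sum_\ell\tr(C_\ell^{-1}C)=\tr(K\chi(K))+(L-1)\tr C$, and the second limit follows. Finally, on $\cG$ we have $\tr\log C=-\tau\log K^\square-\tr\log\Gamma+o(1)$. By \eqref{eq:bethe} at $t=0$, this equals $\sum_\ell\tr\log C_\ell+o(1)$.
\end{proof}

\section{Analysis of the small entries}\label{sec:deloc}

\subsection{Conditioning on the diagonal coefficients}

The matrix $C_\ell$ depends on all the permutations through its diagonal coefficients. We remove this dependence by conditioning. A uniformly bounded sequence $x$ of random diagonal matrices is called \emph{approximable} if $\inf_{D\in\fB}\limsup_N\esp\|x-D\|_2^2=0$.

\begin{Lem}\label{lem:color}
Let $\mathcal F\subset\fB$ be finite and let $\rho>0$. Along a subsequence, there are a finite set $F$, independent of $N$, and a coloring $c=c(\sigma):[N]\to F$ with the following properties.
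\begin{enumerate}
\item[(a)] For each $D\in\mathcal F$, there is a deterministic $g_D:F\to\C$ with $\|D-g_D\circ c\|\leq\rho$.
\item[(b)] The indicator of each color class is approximable.
\item[(c)] If $c(\sigma)\circ\sigma'_\ell=c(\sigma)\circ\sigma_\ell$ for all $\ell$, then $c(\sigma')=c(\sigma)$.
\end{enumerate}
\end{Lem}

Put $c^\ell=c\circ\sigma_\ell$. By (c), given $(c,c^1,\ldots,c^L)$, the $\sigma_\ell$ are independent, and $\sigma_\ell$ is uniform among the permutations such that $c\circ\sigma_\ell=c^\ell$.

\begin{proof}
The approximants $D$ of an approximable $x$ can be taken with norm at most $1+\sup\|x\|$: compose $D$ with a polynomial close to the projection onto a disc. Therefore approximable sequences are stable under sums, products and continuous functions. They are also stable under taking the diagonal of a word formed from approximable sequences and the matrices of one family.

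The elements of $\mathcal F$ are polynomials in the terms of a finite list, in which each term is the diagonal of a word formed from earlier terms and the letters of one family. It suffices to treat such a list, with a smaller $\rho$. We start from the constant coloring and refine it once for each term.

Suppose that $c$ has been built for the terms preceding $D$, and that $D$ uses the family $\ell$. Let $x$ be obtained from $D$ by replacing each earlier term with its approximation by a function of $c$. Then $\|x-D\|$ is at most a constant times the previous error, $x$ is approximable, and $x\circ\sigma_\ell$ is a deterministic function of $c\circ\sigma_\ell$. Extract a subsequence along which the mean empirical law of the entries of $x$ converges. Choose a fine square grid in $\C$ whose lines are null for the limit. Let $\hat c(i)$ consist of $c(i)$ and of the square containing $x(i)$. Then $\hat c$ satisfies (b), and (a) holds at the end if all the grids are fine enough.

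To check (c), assume that $\hat c(\sigma)\circ\sigma'_j=\hat c(\sigma)\circ\sigma_j$ for all $j$. By induction $c(\sigma')=c(\sigma)$, and so $x(\sigma')\circ\sigma'_\ell=x(\sigma)\circ\sigma_\ell$. It follows that $\hat c(\sigma')\circ\sigma'_\ell=\hat c(\sigma)\circ\sigma_\ell=\hat c(\sigma)\circ\sigma'_\ell$. Thus $\hat c(\sigma')=\hat c(\sigma)$.
\end{proof}

\subsection{The entropy inequality}

For a vector $w$ and $R\geq1$, we set
\[
\Phi_R(w)=\sum_{i:\,|w_i|\leq R/\sqrt N}|w_i|^2-\frac{2R}{\sqrt N}\sum_{i:\,|w_i|>R/\sqrt N}|w_i| .
\]

\begin{Lem}\label{lem:small}
For all $R\geq1$ and $\eta>0$, there is $\delta>0$ with the following property. Let $w$ be centered. Let $\varphi_1,\ldots,\varphi_L$ be random vectors of norm at most $b$, each with at most $\delta N$ nonzero entries. Put
\[
r_\ell=\big\langle w-C_\ell\varphi_\ell,\,C_\ell^{-1}(w-C_\ell\varphi_\ell)\big\rangle .
\]
Then $\sum_\ell r_\ell\geq(L-1)\Phi_R(w)-\eta$ with probability tending to one.
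\end{Lem}

\begin{proof}
Choose $s\in(0,1)$ with $2s^2R^2\leq1$ and $4Ls^2R^4\leq\eta/2$. Let $\rho>0$ be small compared with $\eta s^2$. The constants in the terms $O(\rho)$ below depend only on $b,m,L$. Choose $\delta$ so small that the vectors of norm at most $b$ with at most $\delta N$ nonzero entries have a $\rho$-net $\mathcal N$ with $|\mathcal N|\leq e^{\rho N}$. This is possible because $\binom N{\lfloor\delta N\rfloor}(1+2b/\rho)^{2m\delta N}$ points suffice. The inequality is trivial outside $\cG$. It is enough to prove the claim along a subsequence of any given subsequence, so we may extract freely.

\emph{Step 1: a first moment count.}
By Lemmas \ref{lem:sub}(ii) and \ref{lem:color}, there are a coloring $c$ and Hermitian matrices $B_\ell$ such that $\|B_\ell-C_\ell\|\leq\rho$ on $\cG$, and such that $B_\ell^0=P_\ell^*B_\ell P_\ell$ is a function of $c^\ell$. If $B_\ell$ is not positive definite, which only happens outside $\cG$, we replace it by $I$.

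Cut $\C^m$ into cubes of side $\rho$. For $\psi\in(\C^m)^N$, let $[\psi]$ be the sequence of the cubes that contain its entries. Let $\nu_\ell$ be the law of $[\psi]$ when $\varphi$ is uniform in $\mathcal N$ and, given $\varphi$, the vector $\psi$ is complex Gaussian with covariance $B_\ell^0$ and mean $s\sqrt NB_\ell^0\varphi$. The law $\nu_\ell$ is a function of $c^\ell$.

For a sequence $y$ of $N$ cubes, let $T(y)$ be its orbit under the permutations that preserve $c$. Condition on $(c,c^1,\ldots,c^L)$. For $y$ in an orbit $T$, the sequences $y\circ\sigma_\ell$ are independent, and $y\circ\sigma_\ell$ is uniform on a set $T^\ell$ of cardinality $|T|$. Distinct orbits give disjoint sets $T^\ell$. Hence the conditional expectation of
\[
W=\sum_y|T(y)|^{L-1}\prod_\ell\nu_\ell(y\circ\sigma_\ell)
\]
equals $\sum_T\prod_\ell\nu_\ell(T^\ell)\leq1$. So $W\leq e^{\rho N}$ with probability at least $1-e^{-\rho N}$.

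Fix such a $\sigma$ in $\cG$. By Jensen's inequality, every random sequence $y$ with finite Shannon entropy $\operatorname{Ent}(y)$ satisfies
\begin{equation}\label{eq:ent}
\operatorname{Ent}(y)+(L-1)\,\esp_y\log|T(y)|\leq\rho N-\sum_\ell\esp_y\log\nu_\ell(y\circ\sigma_\ell).
\end{equation}
We apply this to
\[
y=[\psi],\qquad\psi=C^{1/2}\zeta+s\sqrt N\,w,
\]
where $\zeta$ is a standard complex Gaussian vector. Let $\mathfrak h=m\log(\pi e/\rho^2)$.

\emph{Step 2: the Gaussian terms.}
The entropy of a discretized vector is at least its differential entropy minus the logarithm of the volume of a cell. Therefore
\begin{equation}\label{eq:t1}
\operatorname{Ent}(y)\geq N(\mathfrak h+m\tr\log C).
\end{equation}
To bound $\nu_\ell(y\circ\sigma_\ell)$ from below, keep only the point of $\mathcal N$ closest to $P_\ell^*\varphi_\ell$, and bound the Gaussian density by its minimum on the cell. A cell has diameter $\rho\sqrt{2mN}$. Moreover, the vector $\psi'=\psi-s\sqrt NC_\ell\varphi_\ell$ satisfies $\esp_y\langle\psi',C_\ell^{-1}\psi'\rangle=N\big(m\tr(C_\ell^{-1}C)+s^2r_\ell\big)$. We obtain
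\begin{equation}\label{eq:t2}
-\esp_y\log\nu_\ell(y\circ\sigma_\ell)\leq N\Big(\mathfrak h-m+m\tr\log C_\ell+m\tr(C_\ell^{-1}C)+s^2r_\ell+O(\rho)\Big).
\end{equation}

\emph{Step 3: the size of the orbit.}
We claim that
\begin{equation}\label{eq:t3}
\esp_y\log|T(y)|\geq N\big(\mathfrak h+s^2\Phi_R(w)-4s^4R^4-o(1)\big),
\end{equation}
where $o(1)$ tends to zero in probability. Since $w$ is centered and the color classes are approximable, $N^{-1/2}\sum_{c(i)=f}w_i\to0$ in probability for each color $f$. Also $\|\Delta(C)-I\|_2\to0$ in probability. So it suffices to prove \eqref{eq:t3} along a deterministic sequence of realizations for which these convergences hold.

Split the class of color $f$ into the set $J_f$ where $|w_i|\leq R/\sqrt N$ and its complement $J'_f$. Then $|T(y)|$ is at least the product, over these sets $J$, of the numbers $n_J$ of rearrangements of $(y_i)_{i\in J}$. After extraction, each ratio $|J|/N$ converges. The sets for which the limit is zero can be discarded. For each of the others, the empirical law of $(\sqrt Nw_i)_{i\in J}$ has a bounded second moment. We may assume that it converges weakly to the law of a random vector $a\in\C^m$.

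Let $\zeta_1$ be a standard complex Gaussian vector in $\C^m$, independent of $a$. The empirical law of $(\psi_i)_{i\in J}$ converges weakly, in probability, to the law of $\zeta_1+sa$. Indeed, its mean converges because $\|\Delta(C)-I\|_2\to0$. The average of a Lipschitz function has variance $O(1/N)$, by the Gaussian Poincar\'e inequality and $\|C\|\leq b$. Now merge all but finitely many cubes into one symbol, apply Stirling's formula, and let the number of cubes kept tend to infinity. With $\operatorname{ent}$ denoting differential entropy, this gives
\[
\liminf_N\frac{\esp_y\log n_J}{|J|}\geq\operatorname{Ent}([\zeta_1+sa])\geq\operatorname{ent}(\zeta_1+sa)-2m\log\rho .
\]
Adding an independent vector does not decrease differential entropy, so the right-hand side is at least $\mathfrak h$. We use this bound for the sets $J'_f$.

For $J=J_f$ we have $|a|\leq R$. Let $a'$ be an independent copy of $a$. The relative entropy $\mathrm{KL}$ of $\zeta_1+sa$ with respect to $\zeta_1$ is at most the $\chi^2$ divergence, so
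\[
\mathrm{KL}\leq\esp\,e^{2s^2\operatorname{Re}\langle a,a'\rangle}-1\leq2s^2|\esp a|^2+4s^4R^4 .
\]
Since $\operatorname{ent}(\zeta_1+sa)=\operatorname{ent}(\zeta_1)+s^2\esp|a|^2-\mathrm{KL}$, we get
\[
\liminf_N\frac{\esp_y\log n_{J_f}}{|J_f|}\geq\mathfrak h+s^2\esp|a|^2-2s^2R\,|\esp a|-4s^4R^4 .
\]
Sum these bounds with weights $|J|/N$, and use
\[
N^{-1/2}\Big|\sum_{i\in J_f}w_i\Big|\leq N^{-1/2}\sum_{i\in J'_f}|w_i|+o(1).
\]
This proves \eqref{eq:t3}.

\emph{Step 4: conclusion.}
Insert \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} in \eqref{eq:ent}. The terms $\mathfrak h$ cancel. By Lemma \ref{lem:sub}(iii), the terms $-m$ and the traces cancel up to $o(1)$. There remains
\[
(L-1)\big(s^2\Phi_R(w)-4s^4R^4\big)\leq s^2\sum_\ell r_\ell+O(\rho)+o(1).
\]
Dividing by $s^2$ finishes the proof.
\end{proof}

\section{Analysis of the large entries}\label{sec:loc}

For $S\subset[N]$, let $w_S$ be the restriction of $w$ to $S$, and let $C_\ell[S]$ be the corresponding principal submatrix. Vectors indexed by $S$ are extended by zero. The next lemma needs no centering.

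\begin{Lem}\label{lem:large}
For every $\eta>0$ there is $\delta>0$ with the following property. Let $S$ and $w$ be functions of $\sigma$ such that $|S|\leq\delta N$, $\|w\|\leq1$, and $w=0$ outside $\cG$. For $N$ large, with probability at least $1-\eta$,
\[
\sum_\ell\big\langle w_S,C_\ell[S]^{-1}w_S\big\rangle\geq(L-1)\|w_S\|^2-\eta .
\]
\end{Lem}

The coloring of Lemma \ref{lem:color} cannot be used here, since $S$ could be a whole color class. We reveal instead a noisy version of the coefficients.

\subsection{Noisy coefficients}

\begin{Lem}\label{lem:noise}
For every $\eta>0$ there are a constant $\Lambda$, a random variable $\mathcal D$ built from $\sigma$ and an independent noise, and Hermitian matrices $\tilde C_\ell$, such that the following hold.
\begin{enumerate}
\item[(a)] $P_\ell^*\tilde C_\ell P_\ell$ is a function of $\mathcal D$. Moreover $\Delta(\tilde C_\ell)=I$ and $b^{-2}\leq\tilde C_\ell\leq b^2$.
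\item[(b)] On $\cG$, we have $\|\esp[(\tilde C_\ell-C_\ell)^2\mid\sigma]\|\leq\eta^2$.
\item[(c)] If $V_1,\ldots,V_L\subset[N]$ are functions of $\mathcal D$ with at most $k$ elements each, then for all $j\geq 1$,
\[
\prob\Big(\Big|\bigcap_\ell\sigma_\ell(V_\ell)\Big|\geq j\ \Big|\ \mathcal D\Big)\leq\binom Nj\Big(\frac{\Lambda k}N\Big)^{Lj}.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Let $g$ be the projection of $\R$ onto $[b^{-1},b]$. For a Hermitian matrix $X$, put
\[
\Theta(X)=\Delta(g(X))^{-1/2}\,g(X)\,\Delta(g(X))^{-1/2}.
\]
Then $\Theta(C_\ell)=C_\ell$. By Lemma \ref{lem:sub}(ii), we can choose self-adjoint $a_\ell\in\mathrm M_m(\fA_\ell)$ such that $\|\Theta(a_\ell)-C_\ell\|\leq\eta/2$ on $\cG$. Fix an expression of each $a_\ell$ as a polynomial. For each $\ell$ and each coefficient $D$ of $a_\ell$, add to the real and imaginary parts of the entries of $D\circ\sigma_\ell$ independent variables with density $(2\alpha)^{-1}e^{-|x|/\alpha}$. Let $\mathcal D$ be the collection of all these noisy values.

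Project each noisy value onto the disc of radius $\sup\|D\|$, and compose with $\sigma_\ell^{-1}$. Substitute the results for the coefficients of $a_\ell$, and let $\tilde a_\ell$ be the Hermitian part of the matrix obtained. We set $\tilde C_\ell=\Theta(\tilde a_\ell)$. Then (a) holds.

For (b), consider the norm $\|X\|_\sharp=\|\esp[X^*X\mid\sigma]\|^{1/2}$. Each coefficient is perturbed by $O(\alpha)$ in this norm. If $X$ and $Y$ are functions of $\sigma$, then
\[
\|\tilde X\tilde Y-XY\|_\sharp\leq\sup\|\tilde X\|\,\|\tilde Y-Y\|_\sharp+\|\tilde X-X\|_\sharp\,\|Y\| .
\]
The map $\Delta$ is a contraction for $\|\cdot\|_\sharp$, since $\Delta(Z)^*\Delta(Z)\leq\Delta(Z^*Z)$ for every $Z$. Approximating continuous functions by polynomials, we deduce that $\|\Theta(\tilde a_\ell)-\Theta(a_\ell)\|_\sharp\to0$ as $\alpha\to0$, uniformly in $N$ and $\sigma$. We fix $\alpha$ so that this quantity is at most $\eta/2$.

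For (c), compose one of the $\sigma_\ell$ with a transposition. Each $A_{\ell,j}$ changes by at most $4$ in the unnormalized trace norm. The property of changing by $O(1)$ in this norm is preserved by $\Delta$, by sums and by products of bounded matrices. Hence each vector $D\circ\sigma_{\ell'}$ changes by $O(1)$ in the $\ell^1$ norm. By Bayes' formula, the conditional probability of $\sigma$ given $\mathcal D$ changes by a factor at most $\Lambda=e^{O(1)/\alpha}$.

Now fix $J\subset[N]$ with $j$ elements, and write $(N)_j=N!/(N-j)!$. The tuple of restrictions $(\sigma_\ell^{-1}|_J)_\ell$ takes $(N)_j^L$ values. One passes from any value to any other with at most $Lj$ transpositions. So each value has conditional probability at most $\Lambda^{Lj}/(N)_j^L$. The proportion of the values for which $\sigma_\ell^{-1}(J)\subset V_\ell$ for all $\ell$ is at most $(k/N)^{Lj}$. Summing over $J$ gives (c).
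\end{proof}

\subsection{Containers and proof of Lemma \ref{lem:large}}

Put $E_\ell=\langle w_S,\tilde C_\ell[S]^{-1}w_S\rangle\leq b^2$. By the resolvent identity,
\[
\big|E_\ell-\langle w_S,C_\ell[S]^{-1}w_S\rangle\big|\leq b^2\big\|(\tilde C_\ell-C_\ell)\,C_\ell[S]^{-1}w_S\big\| .
\]
The vector $C_\ell[S]^{-1}w_S$ does not depend on the noise, and it vanishes outside $\cG$. By Lemma \ref{lem:noise}(b), the right-hand side can be made as small as we wish in mean square. It therefore suffices to prove Lemma \ref{lem:large} for $\sum_\ell E_\ell$, with $\Lambda$ fixed. We shall choose, in this order, a small $\gamma$, a small $\kappa$, a large $u_*$ and a small $\delta$.

Let $a_t=(1-\gamma)^t$ and $u_t=Na_t^2$ for $0\leq t\leq T$, where $T$ is the largest integer such that $u_T\geq u_*$. We set $a_{T+1}=0$. The level sets
\[
X_t=\{i\in S:|w_i|\geq a_t\},\qquad 0\leq t\leq T,
\]
increase with $t$, and $|X_t|\leq a_t^{-2}=N/u_t$.

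\emph{Step 1: a greedy algorithm.}
Fix $\ell$, and start from $Z=\emptyset$ and $\varphi=0$. For $t=0,\ldots,T$, round $t$ is the following.
\begin{quote}
As long as some $i\in X_t\setminus Z$ satisfies $|(\tilde C_\ell\varphi)_i|<\gamma a_t$, add $i$ to $Z$, and replace the entry $\varphi_i=0$ by $w_i-(\tilde C_\ell\varphi)_i$.
\end{quote}
Let $Z_{\ell,t}\subset X_t$ and $\varphi_{\ell,t}$ be the state at the end of round $t$. By construction,
\begin{equation}\label{eq:predict}
|(\tilde C_\ell\varphi_{\ell,t})_i|\geq\gamma a_t\qquad\text{for all }i\in X_t\setminus Z_{\ell,t}.
\end{equation}
Consider the nonnegative quantity $\langle z,\tilde C_\ell[S]^{-1}z\rangle$, where $z=w_S-\tilde C_\ell[S]\varphi$. Its initial value is $E_\ell$. Since $\Delta(\tilde C_\ell)=I$, the step that adds $i$ during round $t$ decreases it by exactly $|\varphi_i|^2\geq(1-\gamma)^2a_t^2$. Hence $\|\varphi_{\ell,t}\|\leq b$, and summation by parts gives
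\begin{equation}\label{eq:pay}
\sum_{t=0}^T(a_t^2-a_{t+1}^2)|Z_{\ell,t}|\leq(1-\gamma)^{-2}E_\ell .
\end{equation}

\emph{Step 2: a union bound.}
We claim that, outside an event whose probability tends to zero as $u_*\to\infty$, uniformly in $N$,
\begin{equation}\label{eq:count}
(L-1-\gamma)|X_t|\leq\sum_\ell|Z_{\ell,t}|+La_t^{-2}u_t^{-\kappa}\qquad\text{for all }t\leq T .
\end{equation}
Suppose that \eqref{eq:count} fails for some $t$. Write $a=a_t$, $u=u_t$ and $j=|X_t|$. Then
\begin{equation}\label{eq:range}
u\leq N/j\leq u^{1+\kappa},\qquad|Z_{\ell,t}|\leq j,\qquad\sum_\ell|Z_{\ell,t}|\leq(L-1-\gamma)j .
\end{equation}
In this step, the constants $O(1)$ may depend on $b,m,L,\Lambda,\gamma,\kappa$, but not on $N,t,j,u_*$.

For each set $Z$ with at most $j$ elements, fix a net of the ball of radius $b$ in $(\C^m)^Z$, with precision $\gamma a\sqrt{\kappa j}/(2b^2)$. Since $a^2j\geq u^{-\kappa}$, it can be chosen with at most $(O(1)u^{\kappa m})^j$ points. To a point $\varphi$ of this net we associate the \emph{container}
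\[
V_\ell(Z,\varphi)=Z\cup\big\{i:|(P_\ell^*\tilde C_\ell P_\ell\varphi)_i|\geq\gamma a/2\big\}.
\]
It is a function of $\mathcal D$, and it has at most $j+4b^6/(\gamma a)^2=O(1)N/u$ elements.

Take $Z=\sigma_\ell^{-1}(Z_{\ell,t})$, and let $\varphi$ be the point of the net closest to $P_\ell^*\varphi_{\ell,t}$. The vectors $\tilde C_\ell P_\ell\varphi$ and $\tilde C_\ell\varphi_{\ell,t}$ differ by more than $\gamma a/2$ in at most $\kappa j$ entries. By \eqref{eq:predict}, the set $\sigma_\ell(V_\ell(Z,\varphi))$ contains all but at most $\kappa j$ elements of $X_t$. So the $L$ sets obtained in this way have at least $j'=\lceil(1-L\kappa)j\rceil$ common elements. We take $\kappa\leq1/(2L)$, so that $j/2\leq j'\leq j$.

For given containers, Lemma \ref{lem:noise}(c) bounds the conditional probability of such an intersection by
\[
\Big(\frac{eN}{j'}\Big)^{j'}\Big(\frac{O(1)}u\Big)^{Lj'}\leq\Big(O(1)\,u^{-(L-1-\kappa)(1-L\kappa)}\Big)^j .
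\]
We have $\binom Nz\leq(N/j)^ze^j$ for every $z$. By \eqref{eq:range}, the number of choices for the $L$ sets $Z$ and the $L$ points $\varphi$ is thus at most
\[
\Big(O(1)\,u^{(1+\kappa)(L-1-\gamma)+\kappa mL}\Big)^j .
\]
The sum of the two exponents of $u$ tends to $-\gamma$ as $\kappa\to0$. We fix $\kappa$ so that it is at most $-\gamma/2$. The probability that \eqref{eq:count} fails is then at most
\[
\sum_{t\leq T}\sum_{j\geq1}\big(O(1)\,u_t^{-\gamma/2}\big)^j .
\]
The $u_t$ form a geometric sequence bounded below by $u_*$, so the claim follows.

\emph{Step 3: summation over the levels.}
Multiply \eqref{eq:count} by $a_t^2-a_{t+1}^2$ and sum over $t$. If $i$ first belongs to $X_t$ at time $t$, then $a_t\geq(1-\gamma)|w_i|$. The entries in $S\setminus X_T$ have total squared norm at most $\delta Na_T^2\leq\delta u_*/(1-\gamma)^2$. With \eqref{eq:pay}, we obtain
\[
(L-1-\gamma)\big((1-\gamma)^2\|w_S\|^2-\delta u_*\big)\leq(1-\gamma)^{-2}\sum_\ell E_\ell+L\sum_{t\leq T}u_t^{-\kappa}.
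\]
Taking $\gamma$ small, then $u_*$ large, then $\delta$ small proves Lemma \ref{lem:large}.\qed

\section{Proof of the main results}\label{sec:end}

\subsection{Proof of the Master inequality}

The event in Proposition \ref{prop:master} is unchanged when all the families are conjugated by the same permutation. Conjugating by an independent uniform permutation, we may assume that all of them are invariant. We may then conjugate each family by its own uniform permutation and condition on the original families.

So, if the proposition fails, we are in the setting of Section \ref{sec:sub} along a sequence of dimensions $N=N_k\to\infty$. There are events of probability larger than $\eta$, contained in $\cG$, on which a $k$-centered unit vector $v$ satisfies $\langle v,Kv\rangle<-\eps$. Set $v=0$ elsewhere, and let $w=b^{-1/2}\Gamma^{-1/2}v$. By Lemma \ref{lem:sub}(ii), $w$ is centered. By Lemma \ref{lem:sub}(i), with probability larger than $\eta$,
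\begin{equation}\label{eq:contra}
\sum_\ell\langle w,C_\ell^{-1}w\rangle-(L-1)\|w\|^2<-\eps/b .
\end{equation}

Let $n$ be a large integer. We choose $1=R_1<\cdots<R_{n+1}$ recursively. We require that $R_{j+1}\geq nR_j$, and that $R_{j+1}^{-2}$ be smaller than the $\delta$ of Lemma \ref{lem:small} for the parameters $(R_j,1/n)$ and the $\delta$ of Lemma \ref{lem:large} for the parameter $1/n^2$. For $j\leq n$, let
\[
S=\{i:|w_i|>R_{j+1}/\sqrt N\},\qquad\varphi_\ell=C_\ell[S]^{-1}w_S .
\]
Then $|S|\leq N/R_{j+1}^2$ and $\|\varphi_\ell\|\leq b$. Expanding the definition of $r_\ell$ gives the exact splitting
\[
\langle w,C_\ell^{-1}w\rangle=r_\ell+\langle w_S,C_\ell[S]^{-1}w_S\rangle .
\]
By the two lemmas, with probability at least $1-1/n-o(1)$, we have for every $j\leq n$
\[
\sum_\ell\langle w,C_\ell^{-1}w\rangle\geq(L-1)\big(\Phi_{R_j}(w)+\|w_S\|^2\big)-2/n .
\]
For some $j\leq n$, the entries such that $R_j<\sqrt N|w_i|\leq R_{j+1}$ have total squared norm at most $1/n$. For this $j$,
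\[
\frac{R_j}{\sqrt N}\sum_{i:\,|w_i|>R_j/\sqrt N}|w_i|\leq\frac1n+\frac{R_j}{R_{j+1}}\leq\frac2n ,
\]
and so $\Phi_{R_j}(w)+\|w_S\|^2\geq\|w\|^2-5/n$. This contradicts \eqref{eq:contra} for $n$ large, and proves Proposition \ref{prop:master}.\qed

\subsection{From sums to polynomials}

Consider a sequence of realizations of $\bA$ with $N\to\infty$, and a free ultrafilter $\mathcal U$ on its index set. Let $\cH$ be the Hilbert space ultraproduct of the spaces $\C^N$. Each $q\in\fA$ defines an operator $q_{\mathcal U}$ on $\cH$, and an element $q^\square_{\mathcal U}$ of the $C^*$-algebra ultraproduct of the $\mathcal M_N$. If $q$ is self-adjoint, $\spec(q^\square_{\mathcal U})$ is the Hausdorff limit of $\spec(q^\square)$ along $\mathcal U$. Let $\cH_\loc\subset\cH$ be the closure of the set of local vectors. This space and its orthogonal complement are invariant under every $q_{\mathcal U}$.

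\begin{Prop}\label{prop:ultra}
Consider a sequence of models satisfying \emph{(H)}, with $N\to\infty$, and events $F_N$ such that $\liminf\prob(F_N)>0$. For all large $N$ one can choose a realization in $F_N$ in such a way that, for every self-adjoint $h\in\fA$,
\[
\spec\big(h_{\mathcal U}|_{\cH_\loc^\perp}\big)\subset\spec(h^\square_{\mathcal U}).
\]
\end{Prop}

\begin{proof}
Fix a basis of self-adjoint elements of each $\mathrm M_m(\fA_\ell)$. Enumerate the pairs $(K,\eps)$ of Proposition \ref{prop:master} for which $\eps$ and the coordinates of the $K_\ell$ are rational, $m$ being arbitrary. Apply that proposition to the $n$-th pair with $\eta=2^{-n-1}\liminf\prob(F_N)$. We can then choose realizations in $F_N$ that avoid each of the corresponding exceptional events for all large $N$.

We may assume $\cH_\loc^\perp\neq0$. A unit vector of $\C^m\otimes\cH_\loc^\perp$ is represented by unit vectors which, for each $k$, are $k$-centered for $\mathcal U$-almost all $N$. Let $K=\sum_\ell K_\ell$ with $K_\ell\in\mathrm M_m(\fA_\ell)$ self-adjoint. Approximating $K+2\eps$ by rational elements and letting $\eps\to0$, we find that
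\[
K^\square_{\mathcal U}\geq0\quad\Longrightarrow\quad K_{\mathcal U}\geq0\ \text{ on }\C^m\otimes\cH_\loc^\perp .
\]
In particular, $K^\square_{\mathcal U}=0$ implies that $K_{\mathcal U}$ vanishes on this space. Therefore
\[
\Upsilon:q^\square_{\mathcal U}\longmapsto q_{\mathcal U}|_{\cH_\loc^\perp},\qquad q\in\fA_1+\cdots+\fA_L,
\]
is a well defined unital completely positive map on an operator system. By Arveson's theorem it extends to a completely positive map on the $C^*$-algebra that this system generates \cite{Pau}. Its restriction to the image of each $\fA_\ell$ is a $*$-homomorphism, so these images lie in its multiplicative domain. By Choi's theorem \cite{Pau}, the extension is a unital $*$-homomorphism. It thus sends $h^\square_{\mathcal U}$ to $h_{\mathcal U}|_{\cH_\loc^\perp}$, and the inclusion of spectra follows.
\end{proof}

Let $H_{\mathcal U}$ be the operator defined by the matrices \eqref{eq:model}. The spikes have their range in $\cH_\loc$ and vanish on $\cH_\loc^\perp$. Hence, for the realizations of Proposition \ref{prop:ultra},
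\begin{equation}\label{eq:split}
\cH_\loc\text{ is invariant under }H_{\mathcal U},\qquad\spec\big(H_{\mathcal U}|_{\cH_\loc^\perp}\big)\subset\spec(h^\square_{\mathcal U}).
\end{equation}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $q_1,q_2,\ldots$ enumerate the elements of $\fA$ whose coordinates in a fixed basis have rational real and imaginary parts. Suppose that the theorem fails. Then, for each $k$, there is a model of dimension $N\geq k$ with the following property: with probability larger than $\eps$, some unit vector $v_N\in\mathcal O_N(\eps)$ is at distance more than $\eps$ from $q_j(\bA)\be$ for every $j\leq k$. Choose realizations in these events by Proposition \ref{prop:ultra}. The vector $v=(v_N)\in\cH$ is at distance at least $\eps$ from $\cH_\loc$.

Let $f$ be a continuous function that vanishes on $\spec(h_{\mathcal U}^\square)$ and equals one at distance at least $\eps/2$ from this set. Then $f(H_N)v_N=v_N$ for $\mathcal U$-almost all $N$, so $f(H_{\mathcal U})v=v$. By \eqref{eq:split}, the range of $f(H_{\mathcal U})$ is contained in $\cH_\loc$. This is a contradiction.
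\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
By a diagonal argument, there are events of probability tending to one on which the convergences \eqref{eq:Psi} hold uniformly, and on which $\spec(h^\square)$ lies in a vanishing neighborhood of $\Sigma$. We intersect all the events below with these. For the realizations of Proposition \ref{prop:ultra}, the map $q\mapsto(q(\bA)\be)_N$ then extends to a unitary operator from $\cH_\Psi$ onto $\cH_\loc$. By \eqref{eq:split},
\begin{equation}\label{eq:sum}
H_{\mathcal U}\simeq\bH\oplus H',\qquad\spec(H')\subset\Sigma .
\end{equation}

Let $\eps\leq1/2$, and let $f$ be a continuous function that vanishes within distance $2\eps$ of $\Sigma$. By Theorem \ref{th:main}, the rank of $f(H_N)$ is at most $|Q|$ with probability at least $1/2-o(1)$. Choosing the realizations in these events shows that $f(\bH)$ has rank at most $|Q|$. This proves the first assertion.

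Now let $I$ be as in the theorem. By \eqref{eq:sum}, its endpoints are not in $\spec(H_{\mathcal U})$. So the projections $\mathbf 1_I(H_N)$ define the operator $\mathbf 1_I(H_{\mathcal U})\simeq\mathbf 1_I(\bH)\oplus0$. The rank of an ultraproduct of projections is the limit of their ranks. Hence the number of eigenvalues in $I$ and the overlaps converge along $\mathcal U$ to the announced values. If one of the convergences in probability failed, we could choose the realizations, along a subsequence, in events where the error is bounded below. This would be a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
After conjugating all the families by a common uniform signed permutation, we may assume that there is no exceptional family. Let $U$ be a diagonal matrix of uniform independent signs, independent of $\bA$. Then $U\bA U$ has the law of $\bA$. We have $q(U\bA U)=Uq(\bA)U$ for all $q\in\fA$, and the spectrum of the free model is unchanged.

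Take $Z_N=0$ and $\eps'\leq\min(\eps,1/2)$. When $\mathcal O_N(\eps)\neq0$, choose a unit vector $v$ in this space, as a function of $\bA$. Apply Theorem \ref{th:main}, with parameter $\eps'$, to $U\bA U$ and the vector $Uv$. Outside an event of probability $\eps'$, there is then $q\in Q$ such that $\|v-q(\bA)U\be\|\leq1/2$. This implies $|\langle q(\bA)^*v,U\be\rangle|\geq1/2$. Given $\bA$, the second moment of this inner product is $\|q(\bA)^*v\|^2/N=O(1/N)$. Therefore $\prob(\mathcal O_N(\eps)\neq0)\leq\eps'+O(1/N)$, and $\eps'$ is arbitrary.
\end{proof}

\end{document}
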